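\documentclass[11pt,fleqn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\head}[1]{\medskip\noindent{\bfseries #1}}

\begin{document}
\title{\sffamily Rank Reduction of Toeplitz Matrices Applied to\\
the Limits of Signal Detection with a Uniform Linear Array}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Silverstein and Combettes count the sources seen by $p$ sensors by
taking enough snapshots for the sample spectrum to split. Their
criterion ignores the geometry of the array. We bound what can be
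gained by using it, for Gaussian sources, a uniform linear array,
and detectors that overcount with probability at most $1/4$. For
every configuration of uncorrelated sources, the gain is at most a
factor of order $p^3\log^4p$. More precisely, if $\delta$ is the gap
between the signal and noise eigenvalues divided by the noise power,
at least a constant times $(p\,\delta\log^2p)^{-2}$ snapshots are
necessary, and an example attains this bound up to logarithmic
factors. The proof rests on an approximation theorem: every
nonnegative definite Toeplitz matrix has a nonnegative definite
Toeplitz approximant of rank at most $k$ whose entrywise error is
$O(\log^2p)$ times the sum of the eigenvalues after the $k$-th.
Correlated sources behave differently. When the geometry simulated
by Silverstein and Combettes is scaled up with a bounded, well
conditioned source covariance, splitting takes exponentially many
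snapshots. For uncorrelated sources no such detector improves the
exponent. After a small random perturbation of the source
covariance, an explicit detector halves the exponent, and this is
optimal.
\end{abstract}

\section{Introduction}

The number $q$ of signals received by an array of $p$ sensors in
white noise is the number of eigenvalues of the spatial covariance
matrix $R$ that exceed the noise power. Silverstein and Combettes
\cite{SC} gave a condition on the number $n$ of snapshots under
which the limiting spectrum of the sample covariance matrix splits
into a noise part and a signal part. Bai and Silverstein \cite{BS}
later proved that each part contains the exact number of
eigenvalues. When the signal eigenvalues stay away from the noise
power, the condition is met with $n$ proportional to $p$.

Limits of detection are known when the signal subspace has no
structure; see \cite{NE,OMH} for a bounded number of sources. They
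do not apply to a detector that knows the array, such as those of
\cite{VOK,XRK}. The simulations in \cite{SC} use a uniform linear
array, whose steering matrix is a Vandermonde matrix. Such matrices
can be exponentially ill conditioned \cite{Ba,Mo,SU}, and splitting
then requires a very large sample. This does not by itself show that
detection is as hard, because deleting a small eigenvalue of $R$
destroys the structure and leaves a matrix that no set of sources
need produce. Lower bounds that respect the structure are available
in super-resolution \cite{LZ,Mo}. They are obtained for specially
constructed configurations and deterministic noise. For number
detection, the upper and lower bounds of \cite{LZ} on the admissible
noise differ by a factor exponential in $q$.

The purpose of this paper is to compare splitting with the best
possible detector, one configuration at a time, with no assumption
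on the separation of the sources. For uncorrelated sources the two
sample sizes always agree up to a fixed power of $p$. For correlated
sources we show that the best sample size can be essentially the
square root of the splitting size. To our knowledge both statements
are new, as is the theorem on Toeplitz matrices behind the first.

Section~2 presents that theorem, and Section~3 applies it to
detection. Section~4 treats the scenario simulated in \cite{SC}, and
Section~5 concludes. The proofs are gathered in the Appendix
(Section~6).

\section{Spectral Theory of Nonnegative Toeplitz Matrices}

Throughout, $p\geq2$ and $L=\log(8p)$. The unit circle is $\TT$, and
$a(z)=[1,z,\ldots,z^{p-1}]^\top$. The operator, Frobenius, and trace
norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$. Eigenvalues
$\lambda_i(\cdot)$ and singular values $s_i(\cdot)$ are arranged in
nonincreasing order.

We first recall Carath\'eodory's theorem \cite[Chapter 4]{GS}. A
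$p\times p$ nonnegative definite Toeplitz matrix of rank $q$ can be
written as
\begin{equation}\label{car}
T=\sum_{j=1}^qP_j\,a(z_j)a(z_j)^*,
\end{equation}
with $P_j>0$ and distinct $z_j\in\TT$. Our main tool says that the
number of terms can be reduced at a cost governed by the small
eigenvalues alone.

\head{Theorem 1.} Let $T$ be a $p\times p$ nonnegative definite
Toeplitz matrix, let $0\leq k<p$, and put
$\tau_k=\sum_{i>k}\lambda_i(T)$. There is a nonnegative definite
Toeplitz matrix $T'$ of rank at most $k$ such that
\begin{equation}\label{main}
\max_{i,j}|T_{ij}-T'_{ij}|\leq800L^2\tau_k .
\end{equation}
In particular, $\|T-T'\|_F\leq800\,pL^2\tau_k$.

\medskip
Proposition~1 below shows that, as bounds valid for all $T$ and $k$,
both estimates are optimal up to a power of $L$.

The closest result known to us is that of Kapralov, Lawrence,
Makarov, Musco, and Sheth \cite{KLMMS}. They obtain a Toeplitz
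approximant whose Frobenius error is $1+\varepsilon$ times the best
rank-$k$ error, plus $\eta\|T\|_F$. Its rank is of order
$k\log(1/\eta)/\varepsilon$, up to logarithmic factors. Theorem~1
has a larger multiplicative factor, but it has no additive error and
no increase in rank, and it preserves positivity. The detection
problem requires all three properties.

For infinite Hankel matrices, structured approximation costs nothing
in operator norm, by the theorem of Adamjan, Arov, and Kre\u{\i}n
\cite{AAK}. Our approximant is a projection onto the dominant
eigenspace of a Gramian, an idea taken from balanced truncation
\cite{Moore}, and (\ref{main}) resembles the error bound for that
method \cite{Gl}. That bound concerns stable systems on an infinite
horizon. Here the horizon is finite and all the poles must remain on
$\TT$.

\section{Application to Signal Detection}

\subsection{The Problem and the Assumptions}

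A \emph{scene} consists of $q<p$ distinct points
$z_j=\exp(-\imath\pi\sin\theta_j)$ of $\TT$, a positive definite
$q\times q$ source covariance $R_S$, and a noise power $\sigma^2>0$.
It is \emph{uncorrelated} if $R_S$ is diagonal. The $n$ snapshots
are independent, centered, circular complex Gaussian vectors with
covariance
\begin{equation}
R=T+\sigma^2I_p,\qquad T=AR_SA^*,\qquad A=[a(z_1)\ \cdots\ a(z_q)].
\end{equation}
Their sample covariance matrix is $\widehat R$. We write
$\lambda_i=\lambda_i(T)$ and, for $q\geq1$,
$\delta=\lambda_q/\sigma^2$.

After the substitution $\alpha=-1/x$, the splitting condition of
\cite[Proposition 2]{SC} reads $n>n_s$, where
\begin{equation}\label{ns}
n_s=\min_{\sigma^2<x<\sigma^2+\lambda_q}\ \sum_{i=1}^p
\Big(\frac{\lambda_i(R)}{\lambda_i(R)-x}\Big)^2,
\qquad
(1+\delta^{-1})^2\leq n_s\leq4p\,(1+\delta^{-1})^2 .
\end{equation}
The lower bound comes from the term $i=q$, and the upper bound from
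$x=\sigma^2+\lambda_q/2$.

A detector $\widehat q$ is an integer-valued function of the
snapshots, possibly randomized. Since a source may be arbitrarily
weak, only overcounting can be controlled uniformly, as in the
one-sided inference of \cite{Do}. We call $\widehat q$
\emph{reliable} on a class of scenes if $\PP(\widehat q>q)\leq1/4$
for every scene in the class.

Given a scene, let $n_c$ be the least $n$ for which some detector
that is reliable on all scenes returns $q$ with probability at least
$1/2$ on the given one. For an uncorrelated scene, define
$n_u\leq n_c$ in the same way, with reliability required only on all
uncorrelated scenes. The detector may be tailored to the given
scene, so lower bounds on these quantities cover every reliable
method.

There is an absolute constant $K\geq1$ such that, for $n\geq p$,
with probability at least $1-e^{-p}$,
\begin{equation}\label{conc}
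(1-\epsilon_n)R\preceq\widehat R\preceq(1+\epsilon_n)R,
\qquad\epsilon_n=K\sqrt{p/n};
\end{equation}
see \cite[Theorem 4.6.1]{Ve}, applied in $\RR^{2p}$. Let
$\widehat q_0$ be the number of eigenvalues of $\widehat R$ that
exceed $\lambda_p(\widehat R)(1+\epsilon_n)/(1-\epsilon_n)$, with
$\widehat q_0=0$ if $\epsilon_n>1/2$. When $\epsilon_n\leq1/2$, the
event (\ref{conc}) implies
\begin{equation}\label{q0}
\#\{i:\lambda_i>16\epsilon_n\sigma^2\}\leq\widehat q_0\leq q .
\end{equation}
Thus $\widehat q_0$ is reliable on all scenes, and
$n_c=O(p(1+\delta^{-1})^2)=O(p\,n_s)$.

\subsection{General Analysis for Uncorrelated Sources}

\head{Theorem 2.} Let $\widehat q$ be reliable on uncorrelated
scenes. For every uncorrelated scene and every $0\leq k<q$,
\begin{equation}\label{lb}
\PP(\widehat q>k)\leq\frac14+
\frac{600\,pL^2\sqrt n}{\sigma^2}\sum_{i>k}\lambda_i .
\end{equation}
Consequently, every uncorrelated scene with $q\geq1$ satisfies
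\begin{equation}\label{lb2}
n_u\geq\frac1{(2400\,pL^2\delta)^2}
\qquad\text{and}\qquad
n_u\geq\frac{n_s}{10^8p^3L^4}.
\end{equation}
These bounds remain valid when $\sigma^2$ is known.

\medskip
By (\ref{q0}) and (\ref{lb}), the number of uncorrelated sources
that can be certified is the number of $\lambda_i$ above
$\sigma^2/\sqrt n$, up to powers of $p$ in the threshold. The
theorem is informative when $\delta$ is small compared with $1/p$.
It says nothing about the best ratio $n/p$ when $\delta$ is of order
one. The next example shows that the power of $p$ in (\ref{lb})
cannot be lowered.

\head{Proposition 1.} Let $p\geq4$ be even and $\sigma^2=1$. Place
uncorrelated sources of power $1/p$ at the $p$-th roots of unity
other than $\pm1$. Add one of power $P$ at a point $z_0\in\TT$ with
$z_0^p\neq1$ and $\im z_0\geq1/2$, so that $q=p-1$. For all
sufficiently small $P$ (depending on $p$ and $z_0$), the following
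hold.
\begin{enumerate}
\item[(i)] Every nonnegative definite Toeplitz matrix $T'$ of rank
at most $q-1$ satisfies $\|T-T'\|_F\geq p\lambda_q/(5\sqrt L)$.
\item[(ii)] $n_u\leq\lceil3000L/(p\delta)^2\rceil$.
\end{enumerate}

\subsection{The Case of Correlated Sources}

For correlated sources an elementary argument gives a bound in
$\delta^{-1}$ in place of $\delta^{-2}$.

\head{Proposition 2.} If $q\geq1$ and
$R_S\succeq\kappa\diag(R_S)$ with $\kappa>0$, then
$n_c\geq\kappa/(8q\delta)$.

\medskip
This weaker dependence on $\delta$ can be attained. Let $J$ be the
$p\times p$ matrix that reverses the order of the coordinates, and
write $\widetilde M=J\overline MJ$. Put
$\widehat T=\widehat R-\lambda_p(\widehat R)I_p$. Let $\widehat q_1$
be the number of singular values of the $p\times2p$ matrix
$[\,\widehat T\ \ \widetilde{\widehat T}\,]$ that exceed
$6\epsilon_n\|\widehat R\|$, with $\widehat q_1=0$ if
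$\epsilon_n>1/2$. This detector uses no knowledge of the scene.

\head{Theorem 3.} Let $\gamma=s_q([\,T\ \ \widetilde T\,])$.
\begin{enumerate}
\item[(i)] The detector $\widehat q_1$ is reliable on all scenes. If
$n\geq144K^2p\|R\|^2/\gamma^2$, it returns $q$ with probability at
least $1-e^{-p}$.
\item[(ii)] Let $\beta\geq1$, $0<\eta\leq1/(6\beta)$, and
$\beta^{-1}I_q\preceq R_1\preceq\beta I_q$. Put
\begin{equation}\label{pert}
R_S=R_1+\eta\,q^{-1/2}\,\Xi,
\end{equation}
where $\Xi$ is drawn from the Gaussian unitary ensemble with
$\EE|\Xi_{ij}|^2=1$. With probability tending to one as
$q\to\infty$, uniformly in the other parameters, the spectrum of
$R_S$ lies in $[1/(2\beta),2\beta]$ and
\begin{equation}\label{gam}
\gamma^2\geq
\frac{\eta^2\,s_{\lceil2q/3\rceil}(A)^2}{98\,\beta^5q^5}\,\lambda_q .
\end{equation}
\end{enumerate}

Suppose that $\beta$, $\eta$, and $\sigma^2$ are fixed and that two
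thirds of the singular values of $A$ are at least $p^{-O(1)}$. Then
$p^{O(1)}/\delta$ snapshots suffice for a typical covariance
(\ref{pert}), whereas $n_s\geq\delta^{-2}$.

The symmetry $M\mapsto\widetilde M$ was used for detection in
\cite{XRK}, through the average $T+\widetilde T$. When $R_S$ is well
conditioned, the $q$-th eigenvalue of that average is still of order
$\lambda_q$. The gain in (\ref{gam}) comes from squaring before
averaging, since $\gamma^2=\lambda_q(T^2+\widetilde T^2)$. Products
of covariance matrices were used in a similar way in \cite{DK} to
locate coherent sources.

\section{The Simulated Scenario in Large Dimension}

The experiments of \cite{SC} have $50$ sensors and $35$ sources,
equally spaced in angle from $-70^\circ$ to $70^\circ$. We keep
these proportions and let $p\to\infty$. Thus $q=\lfloor0.7p\rfloor$,
the $\theta_j$ are equally spaced on $[-70^\circ,70^\circ]$, and
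$\sigma^2=1$. Near the direction whose sine is $s$, the number of
sources per arc of length $2\pi/p$ is asymptotically
\begin{equation}
\rho(s)=\frac{1.8}{\pi\sqrt{1-s^2}},
\end{equation}
which exceeds one beyond about $55^\circ$. Put
\begin{equation}
\Lambda_p=s_q(A)^{-2},\qquad
c_*=\int_0^{\sin70^\circ}\min\{1,\rho(s)\}\,ds=0.6705\ldots
\end{equation}

\head{Theorem 4.} In this scenario, $\Lambda_p\geq e^{p/26}$ for all
large $p$. Fix $\beta\geq1$ and suppose that the spectrum of $R_S$
lies in $[1/(2\beta),2\beta]$.
\begin{enumerate}
\item[(i)] $n_s=\Lambda_p^{2+o(1)}$ and
$n_c\geq\Lambda_p^{1-o(1)}$.
\item[(ii)] If the sources are uncorrelated, then $n_u$ and $n_c$
both equal $\Lambda_p^{2+o(1)}$.
\item[(iii)] If $R_S$ is drawn as in Theorem~3(ii) with $\eta$
fixed, then, with probability tending to one,
$n_c=\Lambda_p^{1+o(1)}$, and $\widehat q_1$ attains this rate.
\item[(iv)] Suppose that the sources are uncorrelated,
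$n\geq4K^2p$, and $\log n=o(p)$. For every $\varepsilon>0$,
$\PP(\widehat q_0\geq(c_*-\varepsilon)p)\to1$, whereas detectors
reliable on uncorrelated scenes satisfy
$\limsup\PP(\widehat q>(c_*+\varepsilon)p)\leq1/4$.
\end{enumerate}

Thus a sample proportional to $p$ reveals about $95.8\%$ of the
uncorrelated sources, and no subexponential sample certifies a
larger fraction. The exact detection observed in \cite{SC} with
$n=p=50$ does not persist in large dimension for this geometry.
There is no conflict with the theorems of \cite{SC}, whose splitting
analysis assumes a fixed gap above the noise power. At $p=50$ the
deficit $(0.7-c_*)p$ is only about $1.5$ sources.

\section{Conclusion}

For uncorrelated Gaussian sources and a uniform linear array, the
splitting condition gives the optimal number of snapshots up to a
power of $p$, whatever the positions and powers of the sources.
Correlation can change this by an exponential factor. In the scenario
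of Section~4, a small random correlation halves the optimal exponent
and leaves that of splitting unchanged.

Two questions are left open. Our lower bound is sharp, up to
logarithms, in terms of $p$ and $\delta$, but we have located the
largest possible ratio $n_s/n_u$ only between $p^2$ and $p^3$, again
up to logarithms. Also, Theorem~4(iii) is proved for the full
perturbation (\ref{pert}), not for the banded correlations simulated
in \cite{SC}.

\section{Appendix: Proofs}

Normalized arc length on $\TT$ is denoted by $\mu$. The following
lemma, a matrix form of Kolmogorov's classical inequality, is used
in the proof of Theorem~1. Averaging a fractional power of a
resolvent in order to avoid resonances is a device familiar from
\cite{AM}.

\head{Lemma 1.} Let $B$ and $Y$ be square matrices with
$\|B\|\leq1$, and let $0<s<1$. Then
\[
\int_\TT\big|\tr[(I-\alpha B)^{-1}Y]\big|^s\,d\mu(\alpha)
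\leq\frac{4\|Y\|_1^s}{1-s}.
\]

\head{Proof.} Write $Y=Y_1-Y_2+\imath(Y_3-Y_4)$ with $Y_j\succeq0$
and $\tr Y_j\leq\|Y\|_1$. If $Y_j\neq0$, the function
$h(\alpha)=\tr[(I-\alpha B)^{-1}Y_j]$ is analytic with positive real
part for $|\alpha|<1$. Hence
$(1-s)|h|^s\leq\cos(\pi s/2)|h|^s\leq\re h^s$. The mean value
property and Fatou's lemma give
$\int|h|^sd\mu\leq(\tr Y_j)^s/(1-s)$. Add the four terms, using the
subadditivity of $t\mapsto t^s$. \hfill$\square$

\head{Proof of Theorem 1.} We may assume that $T$ has rank $q>k$.
With the notation of (\ref{car}), let $V=\diag(z_j)$ and
$v=[\sqrt{P_1},\ldots,\sqrt{P_q}]^\top$. Then $T_{ij}=t_{i-j}$,
where $t_l=v^*V^lv$. We have $T=OO^*$, where $O$ has rows $v^*V^l$,
$0\leq l<p$, so the eigenvalues of $O^*O$ are
$\lambda_1(T),\ldots,\lambda_q(T)$.

Let $[U\ W]$ be a unitary matrix of eigenvectors of $O^*O$, the $k$
columns of $U$ belonging to the $k$ largest eigenvalues. Then
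$O^*OW=W\Delta$, with $\Delta\succeq0$ diagonal and
$\tr\Delta=\tau_k$. In terms of the row vectors $u_l=v^*V^lW$,
\begin{equation}\label{eig}
\sum_{l=0}^{p-1}V^{-l}v\,u_l=W\Delta,\qquad
\sum_{l=0}^{p-1}\|u_l\|^2=\tau_k .
\end{equation}

\emph{Step 1: a family of approximants.} Take $\alpha\in\TT$ such
that $I-\alpha V$ is invertible, which excludes finitely many
values. Put $C=(I-\alpha V)^{-1}$. Since $V$ is unitary,
\begin{equation}\label{cay}
C^*=I-C=-\alpha VC .
\end{equation}
The matrix $C'=U^*CU$ also satisfies $C'^*=I-C'$, so it is normal
and invertible. Therefore $V'=-\overline\alpha\,C'^*C'^{-1}$ is a
$k\times k$ unitary matrix, and (\ref{cay}) holds for $(C',V')$. Put
\[
x=C^*v,\qquad v'=(C'^*)^{-1}U^*x,\qquad t'_l=v'^*V'^lv' .
\]
The matrix $T'=[t'_{i-j}]$ is Toeplitz, nonnegative definite, and of
rank at most $k$. (If $k=0$, all primed terms are zero.)

\emph{Step 2: the generating function of the error.} For $|z|<1$,
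let $\Phi=(I-zV)^{-1}$. By (\ref{cay}),
$C+z\overline\alpha C^*=C(I-zV)$, and this matrix has inverse
$G=(I-\alpha V)\Phi$. Also
$(1-z\overline\alpha)C^*=I-C(I-zV)$, so that
$(1-z\overline\alpha)\Phi C^*=\Phi-C$. Since $x^*G=v^*\Phi$, we
obtain
\begin{equation}\label{gen}
\sum_{l\geq0}t_lz^l=v^*\Phi v=v^*Cv+(1-z\overline\alpha)\,x^*Gx .
\end{equation}
The same identity holds for the primed objects, with $U^*x$ in place
of $x$ and $G'=(U^*G^{-1}U)^{-1}$ in place of $G$. Because
$U^*G^{-1}U=C'(I-zV')$ is invertible, the Schur complement formula
shows that $W^*GW$ is invertible and that
\[
G-UG'U^*=GW(W^*GW)^{-1}W^*G .
\]
Subtract the two versions of (\ref{gen}) and use
$Gx=-\alpha V\Phi v$. This gives
\begin{equation}\label{psi}
\sum_{l\geq0}(t_l-t'_l)z^l=c+\Psi(z),\qquad
\Psi(z)=(z-\alpha)\,v^*\Phi W\,(W^*GW)^{-1}\,W^*V\Phi v,
\end{equation}
where $c=v^*Cv-v'^*C'v'$. By (\ref{cay}),
$\re c=(t_0-t'_0)/2$, and therefore $t_0-t'_0=2\re\Psi(0)$. It is
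thus enough to find $\alpha$ for which the Taylor coefficients of
$\Psi$ of order less than $p$ have modulus at most $400L^2\tau_k$.

\emph{Step 3: use of the eigenvector equation.} Let
$u(z)=\sum_{l<p}u_lz^l$, so that $v^*\Phi W=u(z)+O(z^p)$. All the
factors of $\Psi$ are analytic in the unit disc. Hence $\Psi$ has
the same coefficients of order less than $p$ as
\[
H_\alpha(z)=(z-\alpha)\tr\big[(W^*GW)^{-1}\,W^*V\Phi v\,u(z)\big].
\]
Put $M_0=W^*\Phi W$ and $M_1=W^*V\Phi W$, so that
$W^*GW=M_0-\alpha M_1$. For $l\geq0$,
\[
z^lV\Phi v=V\Phi V^{-l}v-\sum_{i=0}^{l-1}z^iV^{-(l-1-i)}v .
\]
Multiply by $W^*$ on the left and by $u_l$ on the right, and sum
over $l<p$. By (\ref{eig}),
\begin{equation}\label{key}
W^*V\Phi v\,u(z)=M_1\Delta-D(z),
\end{equation}
where
\[
D(z)=\sum_{0\leq i<l<p}z^i\,u_{l-1-i}^*u_l
=\int_\TT\frac{u(\zeta)^*u(\zeta)}{\zeta-z}\,d\mu(\zeta).
\]
Identity (\ref{key}) is what makes the error linear in $\tau_k$
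rather than in $\sqrt{\tau_k}$.

Since $\Phi+\Phi^*\succeq I$, we have $M_0+M_0^*\succeq I$. It
follows that $M_0$ is invertible, $\|M_0^{-1}\|\leq2$, and
$\|I-M_0^{-1}\|\leq1$. Let $B=M_0^{-1}M_1$. From $M_0=I+zM_1$ we get
$zB=I-M_0^{-1}$, and Schwarz's lemma gives $\|B(z)\|\leq1$. Thus
\begin{equation}\label{H}
H_\alpha(z)=(z-\alpha)\tr\big[(I-\alpha B(z))^{-1}Y(z)\big],
\qquad Y=B\Delta-M_0^{-1}D,
\end{equation}
where $B$ and $Y$ do not depend on $\alpha$, and
\begin{equation}\label{Y}
\|Y(z)\|_1\leq\tau_k+
2\int_\TT\frac{\|u(\zeta)\|^2}{|\zeta-z|}\,d\mu(\zeta).
\end{equation}

\emph{Step 4: choice of $\alpha$.} Let $r_1=1-1/(4p)$,
$r_2=1-1/(2p)$, and $s=L/(L+1)$. Parseval's identity for
$(1-z)^{-1/2}$ gives
\[
\int_\TT\frac{d\mu(\xi)}{|1-r_1\xi|}
\leq1+\sum_{j\geq1}\frac{r_1^{2j}}{\pi j}
\leq1+\frac{\log(4p)}\pi\leq L .
\]
By (\ref{eig}) and (\ref{Y}), the mean of $\|Y\|_1$ on $|z|=r_1$ is
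at most $(2L+1)\tau_k$. Let $m(\alpha)$ be the mean of
$|H_\alpha|^s$ on that circle. Lemma~1, Fubini's theorem, and
Jensen's inequality yield
\[
\int_\TT m(\alpha)\,d\mu(\alpha)
\leq4(L+1)\big(2(2L+1)\tau_k\big)^s .
\]
Since $1/s=1+1/L$ and $4(L+1)\leq e^L$, some admissible $\alpha$
satisfies
\[
m(\alpha)^{1/s}\leq8e(L+1)(2L+1)\tau_k .
\]
The function $|H_\alpha|^s$ is subharmonic. On $|z|=r_2$ its mean is
therefore at most $m(\alpha)$, and its maximum is at most
$m(\alpha)(r_1+r_2)/(r_1-r_2)\leq8p\,m(\alpha)$. So the mean of
$|H_\alpha|$ on $|z|=r_2$ is at most
$(8p)^{1/L}m(\alpha)^{1/s}=e\,m(\alpha)^{1/s}$. As $r_2^{-l}\leq2$
for $l<p$, Cauchy's formula bounds the coefficients of order less
than $p$ by
\[
16e^2(L+1)(2L+1)\tau_k\leq400L^2\tau_k,
\]
where we used $L\geq\log16$. \hfill$\square$

\head{Proof of Theorem 2.} The matrix $T$ of an uncorrelated scene
is Toeplitz. Let $T'$ be given by Theorem~1. By (\ref{car}),
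$R'=T'+\sigma^2I_p$ is the covariance of an uncorrelated scene with
at most $k$ sources and the same noise power. Under $R'$, the event
$\{\widehat q>k\}$ therefore has probability at most $1/4$.

Put $E=R-R'$. For one snapshot, the sum of the two Kullback--Leibler
divergences between the models is
\[
\tr(R'^{-1}R+R^{-1}R'-2I_p)=\tr(R'^{-1}ER^{-1}E)
\leq\sigma^{-4}\|E\|_F^2 .
\]
By Pinsker's inequality, the total variation distance for $n$
snapshots is at most $\sqrt{n/2}\,\|E\|_F/\sigma^2$. This proves
(\ref{lb}). The choice $k=q-1$ gives the first bound in (\ref{lb2}).
If $\delta\leq1$, the second follows from $n_s\leq16p/\delta^2$. If
$\delta>1$, it follows from $n_s\leq16p$ and $n_u\geq1$.
\hfill$\square$

\head{Proof of Proposition 1.} Here $p$ and $z_0$ are fixed, and
implied constants may depend on them. Let $f_\pm=a(\pm1)/\sqrt p$,
and let $\Pi_0$ be the projection onto the span of these two
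orthonormal vectors. Then $T=T_0+P\,a(z_0)a(z_0)^*$, with
$T_0=I_p-\Pi_0$. As $P\to0$,
$\delta=\lambda_q\sim P\|\Pi_0a(z_0)\|^2$. Since
$|f_\pm^*a(z_0)|=|1-z_0^p|/(\sqrt p\,|1\mp z_0|)$,
\begin{equation}\label{alt}
\frac{|f_+^*Tf_-|}{\delta}\longrightarrow
\frac{|1-z_0||1+z_0|}4=\frac{\im z_0}2\geq\frac14 .
\end{equation}
On the other hand, let $T'\succeq0$ have rank at most $p-2$, and
suppose that $\|T'+tI_p-T_0\|\leq h$ for some real $t$ and some
small $h$. Then $|t|\leq h$, and the projection $\Pi'$ onto the
kernel of $T'$ satisfies $\|\Pi'-\Pi_0\|=O(h)$. Hence
\begin{equation}\label{null}
f_+^*(T'+tI_p)f_-=f_+^*(I_p-\Pi')T'(I_p-\Pi')f_-=O(h^2).
\end{equation}

Let $Q$ be obtained from $f_-f_+^*$ by averaging along each
diagonal. Then $\tr(QM)=f_+^*Mf_-$ for every Toeplitz matrix $M$.
The sum of a diagonal of length $j$ of $f_-f_+^*$ has modulus $1/p$
if $j$ is odd, and vanishes otherwise. Therefore
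\begin{equation}\label{Q}
\|Q\|_F^2=\frac2{p^2}\sum_{j<p,\ j\text{ odd}}\frac1j
\leq\frac L{p^2}.
\end{equation}

(i) We may assume that $\|T-T'\|_F\leq p\delta$. Then (\ref{null})
applies with $t=0$ and $h=O(\delta)$. By (\ref{alt}),
$|\tr Q(T-T')|\geq\delta/5$ for small $P$. The claim follows from
(\ref{Q}) and the Cauchy--Schwarz inequality.

(ii) Put $R_0=I_p+T_0$, $n=\lceil3000L/(p\delta)^2\rceil$, and
$\nu=\sqrt L/(p\sqrt n)$. Note that $n\to\infty$ as $P\to0$.
Consider the detector that returns $p-1$ if
\begin{equation}\label{test}
\|\widehat R-R_0\|\leq n^{-1/3}\qquad\text{and}\qquad
|\tr(Q\widehat R)|>7\nu,
\end{equation}
and returns $0$ otherwise. Under a covariance $R'$ with
$\|R'\|\leq3$, the variance of $\tr(Q\widehat R)$ is
$\tr(QR'Q^*R')/n\leq9\nu^2$. This statistic is then within $6\nu$ of
its mean with probability at least $3/4$.

Only scenes with at most $p-2$ sources can be overcounted. Let $R'$
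be the covariance of such an uncorrelated scene. If
$\|R'-R_0\|>2n^{-1/3}$, then, for large $n$, the first condition in
(\ref{test}) is incompatible with (\ref{conc}) for $R'$. Indeed,
together they give $\|R'\|\leq6$ and
$\|\widehat R-R'\|\leq6\epsilon_n\leq n^{-1/3}$. If
$\|R'-R_0\|\leq2n^{-1/3}$, then $\|R'\|\leq3$, and (\ref{null})
gives $|\tr(QR')|=O(n^{-2/3})\leq\nu$ for large $n$. In both cases
(\ref{test}) has probability at most $1/4$, so the detector is
reliable.

On the given scene, $\|R-R_0\|=O(n^{-1/2})$, so the first condition
holds with probability tending to one. Moreover
$\nu\leq\delta/54$, so (\ref{alt}) gives $|\tr(QR)|>13\nu$ for small
$P$. The detector thus succeeds with probability at least
$3/4-o(1)$. \hfill$\square$

\head{Proof of Proposition 2.} Let $P_j=(R_S)_{jj}$ and
$D=\diag(P_j)$, and let $d_j$ be the distance from $a(z_j)$ to the
span of the other columns of $A$. Since $T\succeq\kappa ADA^*$,
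\[
\sum_{j=1}^q\frac1{P_jd_j^2}=\tr\big(D^{1/2}A^*AD^{1/2}\big)^{-1}
\geq\frac\kappa{\lambda_q}.
\]
Hence $P_jd_j^2\leq q\lambda_q/\kappa$ for some $j$. Write a
snapshot as $AS+N$, with independent signal and noise vectors, and
replace the $j$-th column of $A$ by its projection onto the span of
the others. This amounts to deleting source $j$ and adding multiples
of $S_j$ to the other signals, so it produces a scene with $q-1$
sources.

Given $S$, the Kullback--Leibler divergence between the two
snapshots is $|S_j|^2d_j^2/\sigma^2$. By convexity, the divergence
for $n$ snapshots is at most $nq\delta/\kappa$. The event
$\{\widehat q=q\}$ must have probability at least $1/2$ in one model
and at most $1/4$ in the other. Pinsker's inequality gives
$nq\delta/(2\kappa)\geq1/16$. \hfill$\square$

\head{Proof of Theorem 3.} Let $A_0=A\Omega$, where
$\Omega=\diag(z_j^{-(p-1)/2})$ for some choice of square roots, and
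let $R_0=\Omega^*R_S\Omega$. Then $J\overline{A_0}=A_0$, the matrix
$\Gamma=A_0^*A_0$ is real, and
\begin{equation}\label{sym}
T=A_0R_0A_0^*,\qquad\widetilde T=A_0\overline{R_0}A_0^* .
\end{equation}

(i) By (\ref{sym}), $[\,T\ \ \widetilde T\,]$ has rank $q$. Suppose
that $\epsilon_n\leq1/2$ and that (\ref{conc}) holds. Since
$\lambda_p(R)=\sigma^2$, we have
$\|\widehat T-T\|\leq2\epsilon_n\|R\|$. The observed singular values
are then within $3\epsilon_n\|R\|$ of those of
$[\,T\ \ \widetilde T\,]$, and the threshold lies between
$3\epsilon_n\|R\|$ and $9\epsilon_n\|R\|$. The first of these
estimates is strict, because $2\sqrt2<3$. Hence
$\widehat q_1\leq q$, with equality if
$\gamma\geq12\epsilon_n\|R\|$. This is the stated condition on $n$.
It implies $\epsilon_n\leq1/2$, because $\gamma\leq\sqrt2\|R\|$.

(ii) With probability tending to one, $\|\Xi\|\leq3\sqrt q$, which
gives the claim on the spectrum of $R_S$. Write
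$R_0=B_1+\imath B_2$ with $B_1$ and $B_2$ real. On this event,
$B_1\succeq I_q/(2\beta)$ and $\|B_2\|\leq2\beta$. Let
$k=\lceil2q/3\rceil$ and $d=q-k$, and let $\Pi$ be the projection of
$\RR^q$ onto the span of $k$ leading eigenvectors of $\Gamma$. By
(\ref{sym}),
\[
T^2+\widetilde T^2=A_0\big(R_0\Gamma R_0+
\overline{R_0\Gamma R_0}\big)A_0^* .
\]
The middle matrix is real symmetric. Its quadratic form at
$w\in\RR^q$ is $2\|A_0B_1w\|^2+2\|A_0B_2w\|^2$. Therefore
\begin{equation}\label{g1}
\gamma^2\geq2s_q(A)^2s_k(A)^2\min_{w\in\RR^q,\ \|w\|=1}
\big(\|\Pi B_1w\|^2+\|\Pi B_2w\|^2\big).
\end{equation}

The matrix $\Omega^*\Xi\Omega$ has the law of $\Xi$, and its real
and imaginary parts are independent. Condition on the real part.
Almost surely $B_1$ is invertible, and then
$\mathcal W=\ker(\Pi B_1)$ has dimension $d$. The intersection of
$\mathcal W^\perp$ with the range of $\Pi$ has dimension at least
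$k-d\geq d$. Let $\mathcal V$ be a $d$-dimensional subspace of it.

Since $\mathcal V\perp\mathcal W$, the block of $B_2$ from
$\mathcal W$ to $\mathcal V$ is, in orthonormal bases,
$\eta(2q)^{-1/2}(M+Z)$. Here $M$ is fixed and $Z$ has independent
standard real Gaussian entries. If $s_d(M+Z)\leq t$, some column of
$M+Z$ is within $t\sqrt d$ of the span of the others. This has
probability at most $td^{3/2}$. Take $t=q^{-2}$. Outside an event of
probability at most $q^{-1/2}$,
\[
\|\Pi B_2w\|\geq\nu\|w\|\quad(w\in\mathcal W),\qquad
\nu=\eta\,q^{-5/2}/\sqrt2\leq1 .
\]

Now let $w=w_1+w_2$ be a unit vector, with $w_1\in\mathcal W$ and
$w_2\perp\mathcal W$, and let
$h=\max\{\|\Pi B_1w\|,\|\Pi B_2w\|\}$. The nonzero singular values
of $\Pi B_1$ are at least $1/(2\beta)$, so $\|w_2\|\leq2\beta h$.
Next, $\nu\|w_1\|\leq h+2\beta\|w_2\|\leq5\beta^2h$. Thus
$1\leq7\beta^2h/\nu$. Inserting this in (\ref{g1}) and using
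$\lambda_q\leq2\beta s_q(A)^2$ gives (\ref{gam}). \hfill$\square$

\medskip
The proof of Theorem~4 needs an estimate for crowded nodes. It is of
a standard potential-theoretic kind (compare \cite{Ba,SU}), and we
include a proof. Write $\mathbf a(x)=a(e^{-2\pi\imath x/p})$ and
$g_r(x)=\operatorname{arccosh}(r/|x|)$ for $0<|x|<r$. Note that
$\int_{-r}^rg_r(x)\,dx=\pi r$.

\head{Lemma 2.} Let $\mathcal X$ be a finite set of real numbers $x$
with $0<|x-x_0|<r$. The distance from $\mathbf a(x_0)$ to the span
of $\{\mathbf a(x):x\in\mathcal X\}$ is at most $\sqrt p\,e^{-S}$,
where $S=\sum_{x\in\mathcal X}g_r(x-x_0)-\pi r$.

\head{Proof.} We may take $x_0=0$. For $|\zeta|<1$, put
\[
\chi(\zeta)=\frac{2r\zeta}{1+\zeta^2},\qquad
h(\zeta)=r\,\frac{1-\zeta^2}{1+\zeta^2}.
\]
Since $1+|\zeta|^2\geq2|\im\zeta|$, we have $\re h\geq|\im\chi|$.
So $F_t=\exp(\imath t\chi-\pi h)$ is bounded by one for
$t\in[-\pi,\pi]$. Each $x\in\mathcal X$ equals $\chi(\zeta_x)$ for a
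real $\zeta_x$ with $|\zeta_x|=e^{-g_r(x)}$. Let $b$ be the Blaschke
product with simple zeros at $0$ and at the $\zeta_x$.

By integration over circles tending to $\TT$, the sum of the
residues of $F_t/b$ has modulus at most one. The residue at $0$ does
not depend on $t$ and has modulus $e^S$. Dividing by it, we obtain
coefficients $c_x$, independent of $t$, such that
$|1-\sum_xc_xe^{\imath tx}|\leq e^{-S}$. Apply this with
$t=\pi(p-1-2l)/p$ for $0\leq l<p$. \hfill$\square$

\head{Proof of Theorem 4.} The columns of $A$ are the
$\mathbf a(x_j)$, where $x_j=(p/2)\sin\theta_j$. Uniformly in $j$,
$x_{j+1}-x_j=1/\rho(\sin\theta_j)+o(1)$.

\emph{Step 1: the smallest singular value.} Apply Lemma~2 with
$r=0.0224p$ at the source whose sine is nearest to $0.8948$, taking
for $\mathcal X$ all the other sources within distance $r$. The
window lies in the occupied sector for large $p$, because
$0.8948+0.0448<\sin70^\circ$. Since $\rho$ is convex and $g_r$ is
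even and nonnegative, passing from sums to integrals gives
\[
\liminf S/p\geq0.0224\,\pi\big(\rho(0.8948)-1\big)>0.0199 .
\]
Hence $s_q(A)^2\leq pe^{-2S}\leq e^{-p/26}$ for large $p$. In
particular, every fixed power of $p$ is $\Lambda_p^{o(1)}$.

\emph{Step 2: at least $(c_*-o(1))p$ singular values of $A$ exceed
$\sqrt p/2$.} Up to a diagonal unitary similarity, $A^*A/p$ has
entries
\[
\frac{\sin\pi(x_j-x_l)}{p\sin(\pi(x_j-x_l)/p)}
=O\Big(\frac1{1+|j-l|}\Big),
\]
the estimate being uniform because $|x_j-x_l|\leq0.94p$. Divide the
indices into consecutive blocks of length $m$. The entries outside
the diagonal blocks have squared Frobenius norm $O(p\log m/m)$.

As $p\to\infty$ with $m$ fixed, each complete diagonal block differs
by $o(1)$ from the Toeplitz matrix with entries
\[
\frac\rho{2\pi}\int_{-\pi/\rho}^{\pi/\rho}e^{\imath(j-l)\xi}\,d\xi,
\]
where $\rho$ is the local density. The symbol of this matrix is at
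least $\rho>1/2$ on a fraction $\min\{1,1/\rho\}$ of the circle, and
it vanishes elsewhere.

Let $\varphi$ be a Lipschitz function with values in $[0,1]$, equal
to $0$ below $1/4$ and to $1$ above $1/2$. Let $p\to\infty$ and then
$m\to\infty$. The Hoffman--Wielandt inequality and Szeg\H o's
theorem on the distribution of Toeplitz eigenvalues
\cite[Chapter 5]{GS} give
\[
\frac1p\tr\varphi(A^*A/p)\longrightarrow
\frac12\int_{-\sin70^\circ}^{\sin70^\circ}
\rho(s)\min\{1,1/\rho(s)\}\,ds=c_* .
\]

\emph{Step 3: statements (i)--(iii).} We have
$1/(2\beta)\leq\delta\Lambda_p\leq2\beta$. Statement (i) follows
from (\ref{ns}) and from Proposition~2 with $\kappa=1/(4\beta^2)$.
Statement (ii) follows from (\ref{lb2}) and
$n_u\leq n_c=O(p\,n_s)$. For (iii), Step~2 gives
$s_{\lceil2q/3\rceil}(A)\geq\sqrt p/2$ for large $p$, and
$\|R\|\leq1+2\beta p^2$. By Theorem~3, $\widehat q_1$ succeeds with
$p^{O(1)}\Lambda_p$ snapshots. The matching lower bound is in (i).

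\emph{Step 4: statement (iv).} By Step~2, at least $(c_*-o(1))p$ of
the $\lambda_i$ exceed $p/(8\beta)$. The first assertion then
follows from (\ref{q0}).

For the second, fix a small $h>0$. The part of the occupied sector
where $\rho\geq1+2h$ consists of two intervals. In the variable $x$,
cut them into cells of length $1/(1+h)$. For large $p$, each complete
cell contains a source. Keep one source in each such cell. Keep also
every source that is outside the two intervals or within $hp$ of
their endpoints. The number kept is $k\leq(c_*+O(h))p$.

Apply Lemma~2 at any discarded source, with $r=hp$ and with
$\mathcal X$ the kept sources in the window. Uniformly over the
discarded sources, $S\geq\pi h^2p-o(p)$. If $\Pi$ is the projection
onto the span of the kept columns, the Eckart--Young theorem gives
\[
\sum_{i>k}\lambda_i\leq\|(I_p-\Pi)AR_S^{1/2}\|_F^2
\leq2\beta p^2e^{-2\pi h^2p+o(p)} .
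\]
Since $\log n=o(p)$, (\ref{lb}) yields
$\limsup\PP(\widehat q>k)\leq1/4$. It remains to take $h$ so small
that $k<q$ and $k\leq(c_*+\varepsilon)p$. \hfill$\square$

\end{document}
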